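\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\FES}{\mathrm{FES}}
\newcommand{\SOS}{\mathrm{SOS}}
\newcommand{\VAC}{\mathrm{VAC}}

\title{A counting proof of the queue and server size relations in a discrete-time vacation queue with optional service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Verma and Pradhan studied a discrete-time batch-arrival, batch-service queue with a first essential service, a second optional service and queue length dependent single or multiple vacations. Their theorem expresses the stationary joint distribution of the queue length and the state of the server at an arbitrary slot through the distribution at completion epochs. Their proof passes through supplementary variable equations, their transforms and a limit of the summed transforms. In this article the theorem is deduced from two counts: one balances the starts and ends at a slot boundary, and the other adds up the time the server spends on each task. No transform and no equation for remaining times is needed. We assume a stationary system, a positive arrival probability and finite mean service and vacation times. A third count gives the bivariate probability generating functions at completion epochs and corrects their printed form.
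\end{abstract}

\noindent\textbf{Keywords:} Batch service, Second optional service, Vacation, Joint distribution, Rate balance.

\section{Introduction}\label{sec:intro}
A node of a slotted communication network often processes packets in batches, gives some of them a second treatment, and sleeps when little work is waiting. Such a system is easiest to analyze at the instants when a service or a vacation ends. Mean delay and energy use, however, are averages over all slots. One therefore needs a relation between the two distributions, and it must keep track of both the queue length and the activity of the server.

Verma and Pradhan (2026) \cite[Theorem 7.1]{VP} gave this relation for the $Geo^X/G^{(a,b)}_{n,k}/1$ queue with a first essential service (FES), a second optional service (SOS) and queue length dependent vacations. The present article gives a short proof of their theorem, directly from the operating rules of the queue.

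\subsection{Literature review}
The $(a,b)$ bulk-service rule goes back to Neuts (1967) \cite{Neuts}, and the second optional service to Madan (2000) \cite{Madan}. For batch-size-dependent service with Markovian arrivals, relations between the joint distributions at departure and arbitrary epochs were obtained by Pradhan and Gupta (2020) \cite{PG} and Gupta et al.\ (2020) \cite{GKPB}. The only proof of the theorem of \cite{VP} known to us is the original one, which uses the supplementary variable technique (SVT).

In a different line of work, relations between epochs are derived by counting. The closest precedent for our method is Kim et al.\ (2002) \cite{KCC}, who used ``rate in $=$ rate out'' to connect the queue lengths at arrival, departure and random epochs of discrete-time queues. Chang and Choi (2005) \cite{CC} related these epochs in a finite-buffer bulk queue with vacations. Boon et al.\ (2017) \cite{BBKM} established multidimensional balance equations, assuming that arrivals and completions do not coincide, and used them to shorten a proof for polling systems. Balancing the beginnings of a server's activities against their completions is an idea of Eisenberg (1972) \cite{Eis}, and Lemma \ref{lem:time} below is an instance of the formula of Little (1961) \cite{Little}. We claim none of these principles as new, and we prove the forms that we use.

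\subsection{Motivation and major contribution}
The proof in \cite{VP} begins with ten families of difference equations, which track the remaining service and vacation times. Eight of these are transformed. The normalizing constant $E^*$ is then found by adding the transformed equations, applying L'Hospital's rule and eliminating the probability of dormancy. Yet the theorem contains neither remaining times nor transforms, and the service and vacation distributions appear in it only through their means.

We treat every FES, SOS and vacation as a \emph{task}, and record the queue length at which it starts as well as the one at which it ends. In the stationary system, the seven recursions of the theorem then become a single identity,
\[
\text{probability of being in progress}=\text{probability carried over}-\text{ends}+\text{starts}.
\]
The constant $E^*$ turns out to be the mean number of arriving groups per completed task. Its long formula says only that the fractions of time spent on tasks and in dormancy add up to one. The same table of starts gives the bivariate probability generating functions (pgfs), the other principal result of \cite{VP}, from one linear equation.

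\subsection{Organization of the paper}
Section \ref{sec:model} describes the model and Section \ref{sec:state} proves the counting identities. The pgfs and a sufficient condition for stationarity are derived in Section \ref{sec:completion} and compared with existing formulas in Section \ref{sec:cases}. The main theorem is stated and proved in Section \ref{sec:arbitrary}. Its proof uses nothing from Sections \ref{sec:completion} and \ref{sec:cases}.

\section{Description of the mathematical model}\label{sec:model}
The model is that of \cite{VP}. Fix integers $1\le a\le b$.
\begin{itemize}
\item \emph{\textbf{Discrete-time set-up:}} At the slot boundary $t$, arrivals occur first, in $(t-,t)$. The server acts next, in $(t,t+)$. Nothing happens between $t+$ and $(t+1)-$. This is the late arrival system with delayed access.

\item \emph{\textbf{Arrival process:}} At each boundary a group arrives with probability $\lambda\in(0,1]$, and $\bar\lambda=1-\lambda$. A group has size $i\ge1$ with probability $g_i$. We put $G(z)=\sum_{i\ge1} g_iz^i$ and $\bar g=\sum_{i\ge1} ig_i$. The waiting room is infinite.

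\item \emph{\textbf{Services and vacations:}} A \emph{task} is of one of the following kinds: $\FES_r$, an essential service of $r$ customers $(a\le r\le b)$; $\SOS_j$, an optional service of $j$ customers $(1\le j\le b)$; or $\VAC_k$, a vacation begun with $k$ customers waiting $(0\le k<a)$. A task of kind $c$ has a random integer length $L_c\ge1$, with an arbitrary distribution of finite mean $\bar L_c$. If it starts at boundary $t$, it ends at boundary $t+L_c$. A server without a task is \emph{dormant}.

\item \emph{\textbf{Operating rules:}} Let $\delta=0$ for the single vacation policy and $\delta=1$ for the multiple vacation policy. Let $n$ be the number waiting after the arrivals at the current boundary.
\begin{itemize}
\item[(R1)] When $\FES_r$ ends, $\SOS_j$ starts with probability $\chi_{r,j}$, $1\le j\le r$, and the server is \emph{released} with the remaining probability $\chi_{r,0}$. The end of an SOS always releases the server.
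\item[(R2)] If $n\ge a$, a server who is released, back from vacation or dormant takes $\min(n,b)$ customers from the queue and starts their FES.
\item[(R3)] If $n<a$, a released server starts $\VAC_n$. A server back from vacation starts $\VAC_n$ if $\delta=1$ and becomes dormant if $\delta=0$. A dormant server stays dormant.
\end{itemize}
\end{itemize}
Arrivals, task lengths and the choices in (R1) are drawn independently. In \cite{VP} the distribution $\chi_{r,\cdot}$ is binomial. Here it may be any distribution on $\{0,\dots,r\}$, and $\chi_{r,j}=0$ for $j>r$.

\section{State of the system and balance equations}\label{sec:state}
The queue length, the current task (if any) and its remaining length, observed at $t-$, form a countable Markov chain. \emph{Throughout, this chain is started at $0-$ in a stationary distribution.} This covers the steady state of \cite{VP}, since limiting probabilities that add up to one are stationary. We need neither uniqueness nor aperiodicity.

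Let $\tau$ be the probability that some task ends at a given boundary. Tasks have finite length, and dormancy ends almost surely because $\lambda>0$. Hence $\tau>0$. We define
\begin{align*}
\vartheta_{n,0}&=\Pr\{\text{at $t-$ the server is dormant and $n$ customers wait}\},\qquad 0\le n<a,\\
p_c(n)&=\Pr\{\text{at $t-$ a task of kind $c$ is in progress and $n$ customers wait}\},\\
\tau\,p_c^+(n)&=\Pr\{\text{a task of kind $c$ ends at $t$, with $n$ customers waiting}\},\\
\tau\,s_c(n)&=\Pr\{\text{a task of kind $c$ starts at $t$, leaving $n$ customers waiting}\}.
\end{align*}
In $p_c^+$ the queue is counted after the arrivals and before the next batch is removed. Thus $p^+$ is the joint distribution at a completion epoch, normalized over all kinds of task together, as in \cite{VP}. Table \ref{tab} gives the names used there.

\begin{table}[h]
\centering
\caption{Notation for the three families of tasks}\label{tab}
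\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}\hline
$c$ & $p_c(n)$ & $p_c^+(n)$ & $\bar L_c$\\\hline
$\FES_r$ & $\alpha_{n,r}$ & $\alpha^+_{n,r}$ & $\bar S_r$\\
$\SOS_j$ & $\beta_{n,j}$ & $\beta^+_{n,j}$ & $\bar S^O_j$\\
$\VAC_k$ & $\gamma^{[k]}_n$ & $\gamma^{[k]+}_n$ & $\bar V^{[k]}$\\\hline
\end{tabular}
\end{table}

The queue cannot shrink during a task, so $\gamma_n^{[k]}=\gamma_n^{[k]+}=0$ for $n<k$. Let $e_0=1$ and $e_n=\sum_{i=1}^n g_ie_{n-i}$ for $n\ge1$. The coefficient $e_{n,m}$ of \cite{VP} is $e_{n-m}$. The following abbreviations are explicit combinations of completion epoch probabilities:
\begin{gather}
d_n=\sum_{r=a}^b\alpha^+_{n,r}\chi_{r,0}+\sum_{j=1}^b\beta^+_{n,j},\qquad
\gamma_n^+=\sum_{k=0}^{a-1}\gamma_n^{[k]+}\qquad(n\ge0),\label{eq:d}\\
u_n=(1-\delta)\sum_{m=0}^n e_{n-m}\gamma_m^+\quad(0\le n<a),\qquad
w_n=\sum_{i=0}^{a-1}g_{n-i}u_i\quad(n\ge a),\label{eq:u}\\
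x_n=\begin{cases}d_n+\delta\gamma_n^+,&0\le n<a,\\ d_n+\gamma_n^++w_n,&n\ge a.\end{cases}\label{eq:x}
\end{gather}

Our first count looks at a single boundary.

\begin{lem}\label{lem:balance}
For every kind of task $c$,
\begin{equation}\label{eq:balance}
p_c(n)=\sum_{i=1}^n g_i\,p_c(n-i)+\frac{\tau}{\lambda}\bigl(s_c(n)-p_c^+(n)\bigr),\qquad n\ge0.
\end{equation}
For the dormant server,
\begin{equation}\label{eq:dormant}
\vartheta_{n,0}=\frac{\tau}{\lambda}\,u_n,\qquad 0\le n<a.
\end{equation}
\end{lem}
\begin{proof}
The arrivals at $t$ are independent of the state at $t-$. So, after the arrivals and before the server acts, the probability of task $c$ with $n$ waiting is $\bar\lambda p_c(n)+\lambda\sum_{i=1}^n g_ip_c(n-i)$. The action of the server removes probability $\tau p_c^+(n)$ and adds probability $\tau s_c(n)$. By stationarity the result is $p_c(n)$ again, which is \eqref{eq:balance}.

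Apply the same count to dormancy with $n<a$ waiting. By (R3), nothing is removed and $\tau(1-\delta)\gamma_n^+$ is added. Hence
\[
\vartheta_{n,0}=\sum_{i=1}^n g_i\vartheta_{n-i,0}+\frac{\tau}{\lambda}(1-\delta)\gamma_n^+ .
\]
This recursion has only one solution, and $\tau u_n/\lambda$ solves it by the definition of $e_n$.
\end{proof}

The starts are now read from the rules. A server is released with $n$ waiting with probability $\tau d_n$, and returns from vacation to find $n$ waiting with probability $\tau\gamma_n^+$. By \eqref{eq:dormant}, a dormant server finds $n\ge a$ waiting with probability $\lambda\sum_{i<a}g_{n-i}\vartheta_{i,0}=\tau w_n$. By (R2) and (R3), $\tau x_n$ is therefore the probability that the server finds $n$ waiting and starts a vacation (if $n<a$) or an FES (if $n\ge a$). Together with (R1), this gives
\begin{equation}\label{eq:starts}
s_c(n)=\begin{cases}
x_r\,\mathbf 1\{n=0\},& c=\FES_r,\ a\le r<b,\\
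x_{n+b},& c=\FES_b,\\
\sum_{r=a}^b\alpha^+_{n,r}\chi_{r,j},& c=\SOS_j,\\
x_k\,\mathbf 1\{n=k\},& c=\VAC_k .
\end{cases}
\end{equation}

Our second count looks back to the start of the current task.

\begin{lem}\label{lem:time}
For every kind of task $c$,
\[
\sum_{n\ge0}p_c(n)=\tau\,\bar L_c\sum_{n\ge0}s_c(n).
\]
\end{lem}
\begin{proof}
The probability that a task in progress at $0-$ is still in progress at $t-$ tends to zero as $t\to\infty$. Apart from this case, a task of kind $c$ is in progress at $t-$ exactly when, for some $1\le\ell\le t$, one started at $t-\ell$ with length at least $\ell$. These events are disjoint and have probabilities $\tau\Pr\{L_c\ge\ell\}\sum_ns_c(n)$. Add them, let $t\to\infty$, and use $\sum_{\ell\ge1}\Pr\{L_c\ge\ell\}=\bar L_c$.
\end{proof}

\section{Stationary joint distribution at completion epochs}\label{sec:completion}
The number of arrivals during a task of kind $c$ has pgf $A_c(z)=E[(\bar\lambda+\lambda G(z))^{L_c}]$. We write $K_r$, $T_j$ and $H_k$ for this function when $c$ is $\FES_r$, $\SOS_j$ and $\VAC_k$, respectively.

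\begin{lem}\label{lem:end}
For every kind of task $c$ and $|z|\le1$,
\[
\sum_{n\ge0}p_c^+(n)z^n=A_c(z)\sum_{n\ge0}s_c(n)z^n.
\]
\end{lem}
\begin{proof}
Apart from the initial task, a task ending at $t$ started at some $t-\ell$, $1\le \ell\le t$, with length exactly $\ell$. Its final queue is its starting queue plus the independent arrivals at $\ell$ boundaries. This case contributes
$\tau\Pr\{L_c=\ell\}(\bar\lambda+\lambda G(z))^\ell\sum_ns_c(n)z^n$
to $\tau\sum_np_c^+(n)z^n$. Add over $\ell$ and let $t\to\infty$, as in Lemma \ref{lem:time}.
\end{proof}

\subsection{Bivariate pgfs}
We seek
\begin{gather*}
\Pi^+(z_1,z_2)=\sum_{n,r}\alpha^+_{n,r}z_1^nz_2^r,\qquad
\Delta^+(z_1,z_2)=\sum_{n,j}\beta^+_{n,j}z_1^nz_2^j,\\
\Upsilon^+(z_1,z_2)=\sum_{n,k}\gamma^{[k]+}_nz_1^nz_2^k .
\end{gather*}
Put
\begin{gather*}
\Phi_r(z_1,z_2)=\sum_{j=1}^r\chi_{r,j}T_j(z_1)z_2^j,\qquad
M_r(z)=K_r(z)\bigl(\chi_{r,0}+\Phi_r(z,1)\bigr),\\
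N(z)=\sum_{k=0}^{a-1}x_kz^kH_k(z)+\sum_{r=a}^{b-1}x_rM_r(z)
-\sum_{n=0}^{b-1}(d_n+\gamma_n^+)z^n+\sum_{n\ge b}w_nz^n .
\end{gather*}
The only unknowns in $N$ are the boundary values $d_n,\gamma_n^+$ with $n<b$. They also appear in the pgfs of \cite{VP}, and we do not discuss their numerical evaluation.

\begin{thm}\label{thm:pgf}
In the stationary system, for $|z_1|,|z_2|\le1$ with $z_1^b\ne M_b(z_1)$,
\begin{align}
\Pi^+(z_1,z_2)&=\sum_{r=a}^{b-1}x_rK_r(z_1)z_2^r+\frac{N(z_1)K_b(z_1)z_2^b}{z_1^b-M_b(z_1)},\label{eq:Pi}\\
\Delta^+(z_1,z_2)&=\sum_{r=a}^{b-1}x_rK_r(z_1)\Phi_r(z_1,z_2)+\frac{N(z_1)K_b(z_1)\Phi_b(z_1,z_2)}{z_1^b-M_b(z_1)},\label{eq:Delta}\\
\Upsilon^+(z_1,z_2)&=\sum_{k=0}^{a-1}x_kH_k(z_1)z_1^kz_2^k.\label{eq:Ups}
\end{align}
\end{thm}
\begin{proof}
Let $Y(z)=\sum_{n\ge0}x_{n+b}z^n$. This converges for $|z|\le1$, since $\tau\sum_nx_n\le1$. Lemma \ref{lem:end} and \eqref{eq:starts} give
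\begin{align*}
\sum_n\alpha^+_{n,r}z^n&=x_rK_r(z)\quad(a\le r<b),&
\sum_n\alpha^+_{n,b}z^n&=Y(z)K_b(z),\\
\sum_n\beta^+_{n,j}z^n&=T_j(z)\sum_{r=a}^b\chi_{r,j}\sum_n\alpha^+_{n,r}z^n,&
\sum_n\gamma^{[k]+}_nz^n&=x_kz^kH_k(z).
\end{align*}
These are the coefficients of the powers of $z_2$ in \eqref{eq:Pi}--\eqref{eq:Ups}, provided that $(z^b-M_b(z))Y(z)=N(z)$. To prove this, combine the four identities according to \eqref{eq:d}:
\[
\sum_{n\ge0}(d_n+\gamma_n^+)z^n=\sum_{r=a}^{b-1}x_rM_r(z)+Y(z)M_b(z)+\sum_{k=0}^{a-1}x_kz^kH_k(z).
\]
By \eqref{eq:x}, the terms on the left with $n\ge b$ add up to $z^bY(z)-\sum_{n\ge b}w_nz^n$. Rearranging gives the required equation.
\end{proof}

\subsection{Stability condition}
For completeness we show that a stationary distribution exists whenever
\begin{equation}\label{eq:rho}
\rho=\frac{\lambda\bar g\,m}{b}<1,\qquad\text{where } m=\bar S_b+\sum_{j=1}^b\chi_{b,j}\bar S_j^O .
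\end{equation}
We use the drift method of Foster (1953) \cite{Foster}. For a state with $n$ waiting and remaining length $\ell$ (zero in dormancy), let $W=mn/b+\ell$, increased by $\sum_{j\ge1}\chi_{r,j}\bar S_j^O$ if the task is $\FES_r$. Outside the finite set $B=\{n<b,\ \ell\le1\}$, rules (R1) and (R2) show that the mean change of $W$ in one slot is exactly $\rho-1$. On $B$ it is at most some finite $C\ge0$. From any fixed initial state, therefore,
\[
0\le E[W_t]\le W_0-(1-\rho)t+(C+1)\sum_{i=0}^{t-1}\Pr\{\text{the state at $i-$ lies in }B\}.
\]
So the probability of $B$ does not tend to zero. Some state of $B$ is then positive recurrent, and its class carries a stationary distribution.

\section{Particular cases and comparison with existing results}\label{sec:cases}
In \cite{VP} our $\delta$, $K_r$, $T_j$ and $\Phi_r$ are written $\delta_p$, $K^r$, $T^j$ and $F_{r-a+1}$. The differences listed below do not affect the main theorem.
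\begin{itemize}
\item \textbf{Vacation and SOS completions.} Equation \eqref{eq:Ups} is \cite[(41)]{VP}. Over a common denominator, \eqref{eq:Delta} is \cite[(44)]{VP} with one correction: in the sum over $a\le n\le b-1$, the factor $\delta_p$ printed before $\sum_k\gamma_n^{[k]+}$ must be removed. A server who returns to find $n\ge a$ customers starts an FES under either policy, and \cite[(37)]{VP} indeed has no such factor.

\item \textbf{FES completions.} For $a=b$, equation \eqref{eq:Pi} is \cite[(43)]{VP}. For $a<b$ the printed formula contains powers $z_2^{b+n}$, which cannot occur because a batch has at most $b$ customers. Equation \eqref{eq:Pi} is the corrected form, and it is what the preceding equations \cite[(37), (39), (41)]{VP} imply.

\item \textbf{Traffic intensity.} Condition \eqref{eq:rho} is the stability condition of \cite{VP}, with mean service times in place of the rates printed there.

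\item \textbf{$Geo^X/G/1$ queue with multiple vacations.} For $a=b=1$, $\chi_{1,0}=1$ and $\delta=1$ we have $N(z)=x_0(H_0(z)-1)$. Then \eqref{eq:Pi} takes the familiar form
\[
\Pi^+(z,1)=x_0\,\frac{K_1(z)\,(1-H_0(z))}{K_1(z)-z}.
\]
\end{itemize}

\section{Stationary joint distribution at an arbitrary slot}\label{sec:arbitrary}
We now prove the theorem of Verma and Pradhan, written with the abbreviations \eqref{eq:d}--\eqref{eq:x}.

\begin{thm}\label{thm:main}
Let the queue of Section \ref{sec:model} be stationary, under either vacation policy. Put
\begin{align}
\Lambda&=\sum_{k=0}^{a-1}x_k\bar V^{[k]}+\sum_{n\ge a}x_n\bar S_{\min(n,b)}
+\sum_{n\ge0}\sum_{r=a}^b\sum_{j=1}^r\alpha^+_{n,r}\chi_{r,j}\bar S_j^O,\label{eq:Lambda}\\
E^*&=\lambda\Lambda+(1-\delta)\sum_{n=0}^{a-1}\sum_{m=0}^ne_{n-m}\gamma_m^+ .\label{eq:E}
\end{align}
Then $E^*=\lambda/\tau$, and
\begin{align}
\vartheta_{n,0}&=\frac{1-\delta}{E^*}\sum_{m=0}^ne_{n-m}\gamma_m^+,\qquad 0\le n<a,\label{eq:m1}\\
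\alpha_{0,r}&=(1-\delta)\sum_{i=0}^{a-1}g_{r-i}\vartheta_{i,0}+\frac{d_r+\gamma_r^+-\alpha^+_{0,r}}{E^*},\qquad a\le r\le b,\label{eq:m2}\\
\alpha_{n,r}&=\sum_{i=1}^ng_i\alpha_{n-i,r}-\frac{\alpha^+_{n,r}}{E^*},\qquad n\ge1,\ a\le r<b,\label{eq:m3}\\
\alpha_{n,b}&=\sum_{i=1}^ng_i\alpha_{n-i,b}+(1-\delta)\sum_{i=0}^{a-1}g_{n+b-i}\vartheta_{i,0}
+\frac{d_{n+b}+\gamma^+_{n+b}-\alpha^+_{n,b}}{E^*},\quad n\ge1,\label{eq:m4}\\
\beta_{n,j}&=\sum_{i=1}^ng_i\beta_{n-i,j}+\frac{\sum_{r=\max(a,j)}^b\alpha^+_{n,r}\chi_{r,j}-\beta^+_{n,j}}{E^*},\qquad n\ge0,\ 1\le j\le b,\label{eq:m5}\\
\gamma_k^{[k]}&=\frac{d_k+\delta\gamma_k^+-\gamma_k^{[k]+}}{E^*},\qquad 0\le k<a,\label{eq:m6}\\
\gamma_n^{[k]}&=\sum_{i=1}^ng_i\gamma^{[k]}_{n-i}-\frac{\gamma_n^{[k]+}}{E^*},\qquad n>k,\ 0\le k<a.\label{eq:m7}
\end{align}
\end{thm}
\begin{proof}
By \eqref{eq:starts}, $\Lambda=\sum_c\bar L_c\sum_ns_c(n)$. The server is either on a task or dormant, so Lemma \ref{lem:time} and \eqref{eq:dormant} give
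\[
1=\tau\Lambda+\frac{\tau}{\lambda}\sum_{n=0}^{a-1}u_n=\frac{\tau}{\lambda}\,E^* .
\]
Thus $\tau/\lambda=1/E^*$. Now \eqref{eq:dormant} is \eqref{eq:m1}, and \eqref{eq:balance} reads
\[
p_c(n)=\sum_{i=1}^ng_i\,p_c(n-i)+\frac{s_c(n)-p_c^+(n)}{E^*}.
\]
Insert $s_c(n)$ from \eqref{eq:starts}. The two FES rows give \eqref{eq:m2}--\eqref{eq:m4}, because $w_n/E^*=\sum_{i<a}g_{n-i}\vartheta_{i,0}$ and this sum vanishes when $\delta=1$. The SOS row gives \eqref{eq:m5}. The vacation row gives \eqref{eq:m6} and \eqref{eq:m7}, since $\gamma_n^{[k]}=0$ for $n<k$.
\end{proof}

This is the whole of \cite[Theorem 7.1]{VP}. Equations \eqref{eq:m1}--\eqref{eq:m7} are its equations (53)--(61), and \eqref{eq:E} is its (62). Equation \eqref{eq:Lambda} is its (63), with the terms collected by mean duration. The only term that needs more than collecting is the first one there, for which an interchange of sums gives
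\[
(1-\delta)\sum_{n=0}^{a-1}\gamma_n^+\sum_{j=n}^{a-1}e_{j-n}\sum_{\ell\ge a}g_{\ell-j}\bar S_{\min(\ell,b)}
=\sum_{\ell\ge a}w_\ell\,\bar S_{\min(\ell,b)} .
\]
Two details are made explicit here. The factor $1-\delta$ in \eqref{eq:m1} is absent from \cite[(53), (54)]{VP}, which are to be read for the single vacation policy. Also, \cite[(61)]{VP} is stated for $n\ge a$, whereas \eqref{eq:m7} includes the values $k<n<a$ that are needed to run the recursion.

\section{Conclusion and future scope}
In the stationary queue, the relation between arbitrary slots and completion epochs follows from a balance at one slot boundary and from the fact that the fractions of the server's time add up to one. The SVT equations and their transforms are needed neither for this relation nor for the bivariate pgfs. The operating rules enter the main proof only through the dormant probabilities \eqref{eq:dormant} and the list of starts \eqref{eq:starts}. It would therefore be natural to treat set-up times, close-down times or further service phases by adding rows to that list.

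\end{document}
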